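# Sharp Adaptation Rates for Isotonic Least Squares in All Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isotonic least squares estimator is more accurate on simple signals than on worst-case ones, and the gain is governed by the statistical dimension of the isotonic cone. For a square grid with $n$ points, this dimension was known to lie between $\log^2 n$ and $\log^8 n$. We show that its order is $\log^{7/2} n$, and we find its order for lattices of every shape and dimension and for random point sets. We also obtain matching upper and lower risk bounds for piecewise constant signals, and for signals that depend on only some of the variables.

## 1 Introduction

A vector $u$ indexed by a finite partially ordered set $P$ is *isotonic* if $u(x)\le u(x')$ whenever $x\le x'$. These vectors form a closed convex cone $\mathcal I_P$. Suppose we observe $y=\theta+z$, where $\theta\in\mathcal I_P$ is unknown and $z$ has independent standard Gaussian entries. The *isotonic least squares estimator* and its risk are
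$$\hat\theta=\arg\min_{u\in\mathcal I_P}\|y-u\|^2,\qquad \mathrm{Risk}(\theta)=\frac1{|P|}\,\mathbb E\|\hat\theta-\theta\|^2 .$$
The main example is the lattice $[m]^d$, ordered coordinatewise. It models regression in which we assume only that the response increases with each of $d$ features.

The estimator has no tuning parameter, yet its risk drops sharply when $\theta$ has few constant pieces or ignores some features. This behavior is called *adaptation*, and it is well understood for $d=1$ [1, 2]. The quantity that controls it is the *statistical dimension* [3]
$$\delta(P)=\mathbb E\|\Pi_P z\|^2=|P|\cdot\mathrm{Risk}(0),$$
where $\Pi_P$ is the projection onto $\mathcal I_P$. A chain of $n$ points has $\delta=1+\frac12+\dots+\frac1n$.

For a planar grid with $n$ points, Chatterjee, Guntuboyina and Sen [4] proved that $\delta=O(\log^8 n)$. They left open how far the logarithmic factors in their bounds could be reduced. Han, Wang, Chatterjee and Samworth [5] proved that $\delta=\Omega(\log^2 n)$ for the square grid, and extended the theory to $d\ge3$, again with logarithmic gaps. We close the gaps in these adaptation bounds.

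### 1.1 Our Results

Throughout, $d\ge2$, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. Define
$$\psi_2(n)=\log^{7/2}(en),\qquad \psi_d(n)=n^{1-2/d}\quad(d\ge3).$$
A *box* is a product of intervals.

**Statistical dimension.** Our main theorem gives a single formula for all boxes.

**Theorem 1.1.** *Let $B=[\ell_1]\times\dots\times[\ell_d]$, where $1=\ell_0\le\ell_1\le\dots\le\ell_d$. Then*
$$\delta(B)\asymp \ell_1\cdots\ell_{d-2}\;\log^{5/2}\!\Big(\frac{e\,\ell_{d-1}}{\ell_{d-2}}\Big)\,\log\Big(\frac{e\,\ell_d}{\ell_{d-2}}\Big).$$
*In particular, $\delta([m]^d)\asymp\psi_d(n)$ for $n=m^d$.*

For $d=2$ the product in front is empty, and the formula reads $\log^{5/2}(e\ell_1)\log(e\ell_2)$.

**Piecewise constant signals.** Let $\mathcal C_k$ be the set of isotonic vectors on $[m]^d$ that are constant on each part of some partition into $k$ boxes.

**Theorem 1.2.** *For $1\le k\le n=m^d$,*
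$$\sup_{\theta\in\mathcal C_k}\mathrm{Risk}(\theta)\asymp\frac kn\,\psi_d\Big(\frac nk\Big).$$

**Signals with few variables.** Let $\Theta_r$ be the set of isotonic $\theta:[m]^d\to[0,1]$ that depend only on the first $r$ coordinates.

**Theorem 1.3.** *For $n=m^d$ and $0\le r<d$,*
$$\sup_{\theta\in\Theta_r}\mathrm{Risk}(\theta)\asymp
\begin{cases}
n^{-2/d}, & r\le d-3,\\
n^{-2/d}\log^{7/2}(en), & r=d-2,\\
n^{-2/3}\log(en), & r=1,\ d=2,\\
n^{-4/(3d)}, & r=d-1,\ d\ge3.
\end{cases}$$

**Random point sets.** Let $P_n$ consist of $n$ independent uniform points of $[0,1]^d$, ordered coordinatewise.

**Theorem 1.4.** *We have $\mathbb E\,\delta(P_n)\asymp\psi_d(n)$. Theorem 1.2 also holds on $P_n$, with the supremum taken over isotonic functions on $[0,1]^d$ that are constant on $k$ boxes, and with the risk averaged over $P_n$.*

### 1.2 Detailed Comparison to Previous Results

Table 1 lists the best earlier upper bounds that we know of.

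**Table 1: Risk of least squares on $[m]^d$, with $n=m^d$.**

| Signal | Previous upper bound | This paper (exact order) |
|---|---|---|
| $k$ boxes, $d=2$ | $\frac kn\log^8\frac{en}k$ [4, 5] | $\frac kn\log^{7/2}\frac{en}k$ |
| $k$ boxes, $d\ge3$ | $(\frac kn)^{2/d}\log^8\frac{en}k$ [5] | $(\frac kn)^{2/d}$ |
| $r\le d-3$ variables | $n^{-2/d}\log^8n$ [5] | $n^{-2/d}$ |
| $r=d-2$ variables | $n^{-2/d}\log^8n$ [5] | $n^{-2/d}\log^{7/2}n$ |
| $r=1$ variable, $d=2$ | $n^{-2/3}\log^{16/3}n$ [5] | $n^{-2/3}\log n$ |
| $r=d-1$ variables, $d\ge3$ | $n^{-4/(3d)}\log^{16/3}n$ [5] | $n^{-4/(3d)}$ |

**Piecewise constant signals.** The lower bounds of [5] at a constant signal are $n^{-1}\log^2n$ for $d=2$ and $n^{-2/d}$ for $d\ge3$. The block estimator of Deng and Zhang [6] has risk $O(n^{-1}\log^2 n)$ at a constant planar signal. The earlier bounds allowed least squares to match this. Theorem 1.1 shows that it is worse by a factor of at least order $\log^{3/2}n$.

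**Signals with few variables.** For $r=d-1$ and $d\ge3$, we know of no earlier lower bound with the exponent $4/(3d)$. An estimator that is told the irrelevant coordinate can average over it and then fit each planar slice separately. By the worst-case bound of [4], its risk is $n^{-3/(2d)}$ up to logarithms. So a single irrelevant variable already costs least squares a polynomial factor.

**Random point sets.** The adaptation bound of [5] for random designs is $(k/n)^{2/d}$ times a power of the logarithm that grows with $d$. It allows any design density bounded above and below. Theorem 1.4 covers only the uniform density, and gives the exact order.

### 1.3 Overview of the Techniques and Contribution

**Statistical dimension.** An isotonic vector of unit norm can be large only near the boundary. This suggests cutting the lattice into dyadic boxes, as was done in [4]. That proof then uses the entropy bound of Gao and Wellner [7] and an entropy integral, both of which contribute logarithms.

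We show that the dyadic decomposition itself loses only a constant. Let $w(B)$ be the expected maximum of the noise summed over an upper set of $B$. We prove that
$$\delta\asymp\sum_{\text{dyadic boxes }B}\frac{w(B)^2}{|B|}.$$
For the lower bound, we take the best upper set in each dyadic box and close it upwards in the whole lattice. These sets overlap, but their normalized inner products decay geometrically, so the gains from all boxes add up.

The quantity $w(B)$ is a Gaussian version of a classical one. For random signed points in the plane, the maximum over upper sets is the deficiency of an *up-right matching*. Shor [8], Leighton and Shor [9], and Rhee and Talagrand [10] showed that its order is $\sqrt N\log^{3/4}N$. We transfer their theorem to Gaussian lattices and extend it to boxes of any shape. In the plane there are about $\log^2n$ dyadic boxes, and a typical one contributes $\log^{3/2}n$. This gives the exponent $7/2$. Empirical processes indexed by upper sets are treated by Dudley [11], and Han [12] used them to bound the worst-case risk of isotonic regression.

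**Signals with few variables.** We use a penalized form of Chatterjee's variational description of least squares [13]. Comparing two penalty levels turns a good feasible perturbation into a lower bound on the risk. For $r=d-1$, the upper bound needs a partition whose mesh in the relevant coordinates depends on the distance to the boundary in the irrelevant one.

### 1.4 Further Applications

The expected number of distinct values in $\Pi_Pz$ equals $\delta(P)$ [14]. Thus the isotonic fit to pure noise on a square grid has $\Theta(\log^{7/2}n)$ levels on average.

Our bounds also apply to misspecified models. Combining Bellec's oracle inequality [2] with the proof of Theorem 1.2 shows that every mean vector $\theta$, isotonic or not, satisfies
$$\mathrm{Risk}(\theta)\le\min_k\ \inf_{u\in\mathcal C_k}\Big\{\frac{\|u-\theta\|^2}n+C_d\,\frac kn\,\psi_d\Big(\frac nk\Big)\Big\}.$$

**Organization.** Section 2 proves Theorem 1.1, and Section 3 proves Theorems 1.2 and 1.3. The supporting results are proved in Appendices A and B. Appendix C proves Theorem 1.4.

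## 2 The Statistical Dimension of a Box

For a closed convex cone $K$, the projection of $z$ onto $K$ has squared norm
$$\max_{v\in K}\big(2\langle z,v\rangle-\|v\|^2\big)=\Big(\max_{v\in K,\ \|v\|\le1}\langle z,v\rangle\Big)^2. \tag{1}$$

A set $U\subseteq P$ is an *upper set* if its indicator is isotonic. Write $z(U)=\sum_{x\in U}z(x)$, and define
$$Z(P)=\max_{U\text{ upper set of }P}z(U),\qquad w(P)=\mathbb EZ(P),\qquad \kappa(P)=\frac{w(P)^2}{|P|}.$$
The empty set is allowed, so $Z(P)\ge0$. We call $w(P)$ the *Gaussian width* of $P$, and use three elementary facts about it.

* **(W1)** If $u\in\mathcal I_P$ takes values in $[0,t]$, then $\langle z,u\rangle\le t\,Z(P)$. This follows by integrating over the level sets of $u$.
* **(W2)** If $Q\subseteq P$, then $w(Q)\le w(P)$. Indeed, let $U$ be the upward closure in $P$ of the best upper set of $Q$. The added points lie outside $Q$ and are determined by the noise on $Q$, so $\mathbb Ez(U)=w(Q)$. Also, $w$ is additive over mutually incomparable parts.
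* **(W3)** We have $w(P)^2\ge|P|/(2\pi)$, because $Z(P)\ge\max(z(P),0)$. As a function of $z$, $Z(P)$ is $\sqrt{|P|}$-Lipschitz, so $Z(P)-w(P)$ is sub-Gaussian with variance proxy $|P|$. In particular, $\mathbb EZ(P)^2\lesssim w(P)^2$.

Our first ingredient is the Gaussian width of an arbitrary box. It is proved in Section A.4.

**Theorem 2.1.** *A box $B$ with sides $1=\ell_0\le\ell_1\le\dots\le\ell_d$ has*
$$\kappa(B)\asymp\ell_1\cdots\ell_{d-2}\,\log^{3/2}(e\,\ell_{d-1}/\ell_{d-2}).$$

The second ingredient relates $\delta$ to Gaussian widths. Index the points of $B$ by their *offsets* $t_i=\ell_i+1-x_i$ from the top corner, so that isotonic vectors are nonincreasing in $t$. For $a\in\mathbb Z_{\ge0}^d$, the *dyadic box* $B_a$ is the set of integer offsets in $\prod_i[2^{a_i},2^{a_i+1})$. It has sides $2^{a_1},\dots,2^{a_d}$. The next lemma is proved in Section A.1.

**Lemma 2.2.** *Let $B$ be a box.*

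1. *We have $\delta(B)\lesssim\sum_{a:\,B_a\cap B\ne\emptyset}\kappa(B_a)$.*
2. *Let $\mathcal A$ be any set of indices with $B_a\subseteq B$. There is a vector $v\in\mathcal I_B$, depending on $z$, such that*
$$0\le v\le\sum_{a\in\mathcal A}\frac{w(B_a)}{|B_a|}\qquad\text{and}\qquad\mathbb E\big[2\langle z,v\rangle-\|v\|^2\big]\gtrsim\sum_{a\in\mathcal A}\kappa(B_a).$$

**Proof of Theorem 1.1.** For integers $0=A_0\le A_1\le\dots\le A_d$, let $S(A)=\sum_{0\le a\le A}\kappa(B_a)$. By Lemma 2.2 and (1),
$$S(A^-)\lesssim\delta(B)\lesssim S(A^+),\qquad A_i^-=\lfloor\log_2(\ell_i+1)\rfloor-1,\quad A_i^+=\lfloor\log_2\ell_i\rfloor .$$
Both $A_i^-$ and $A_i^+$ are within $2$ of $\log_2\ell_i$. So it suffices to prove
$$S(A)\asymp2^{A_1+\dots+A_{d-2}}F(A_{d-2}),\qquad F(s)=(1+A_{d-1}-s)^{5/2}(1+A_d-s). \tag{2}$$

Sorting the entries of $a$ preserves both $\kappa(B_a)$ and the condition $a\le A$. At the cost of a factor $d!$, we may therefore sum over sorted $a$ only. Fix $a_1,\dots,a_{d-2}$ and let $s=a_{d-2}$, with $s=0$ if $d=2$. By Theorem 2.1, the sum over the last two entries has order
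$$2^{a_1+\dots+a_{d-2}}\sum_{b=s}^{A_{d-1}}(1+b-s)^{3/2}(1+A_d-b)\ \asymp\ 2^{a_1+\dots+a_{d-2}}F(s).$$
For the lower bound here, keep the terms with $b-s\le(A_{d-1}-s)/2$.

This proves (2) for $d=2$. For $d\ge3$, the choice $a_i=A_i$ for $i\le d-2$ gives the lower bound in (2). The upper bound follows from $F(A_{d-2}-j)\le(1+j)^{7/2}F(A_{d-2})$ and $\sum_{j\ge0}2^{-j}(1+j)^{7/2}<\infty$. $\square$

## 3 Piecewise Constant Signals and Signals with Few Variables

In this section $P=[m]^d$ and $n=m^d$. For $\theta\in\mathcal I_P$ and $\lambda\ge1$, define
$$\Phi_\lambda(\theta)=\mathbb E\max_{u\in\mathcal I_P}\big(2\langle z,u-\theta\rangle-\lambda\|u-\theta\|^2\big).$$
The following lemma combines standard arguments from [2, 13].

**Lemma 3.1.** *For every $\theta\in\mathcal I_P$,*
$$\frac{\Phi_1(\theta)-\Phi_\lambda(\theta)}{\lambda}\le n\,\mathrm{Risk}(\theta)\le\Phi_1(\theta).$$
*If $\theta$ is constant on each part of a partition $R_1,\dots,R_k$ of $P$, then $\Phi_\lambda(\theta)\le\lambda^{-1}\sum_j\delta(R_j)$.*

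**Proof.** Let $v=\hat\theta-\theta$. For $\lambda=1$ the maximum is attained at $\hat\theta$. Optimality of the projection gives $\|v\|^2\le\langle z,v\rangle$, so $\|v\|^2\le2\langle z,v\rangle-\|v\|^2$. This is the upper bound. Using $\hat\theta$ as a candidate in $\Phi_\lambda$ gives $\Phi_\lambda\ge\Phi_1-(\lambda-1)\mathbb E\|v\|^2$, which implies the lower bound.

For the last claim, $u-\theta$ is isotonic on each $R_j$. Apply (1) to $\lambda(u-\theta)$ on each part. $\square$

**Proof of Theorem 1.2.** We first check that every box $R$ has $\delta(R)\lesssim\psi_d(|R|)$. For $d=2$ this is immediate from Theorem 1.1. For $d\ge3$, let $p=\ell_1\cdots\ell_{d-2}$ and $\rho=\ell_d/\ell_{d-2}$. Then $|R|\ge p\,\ell_{d-2}^2\,\rho\ge p^{d/(d-2)}\rho$, and so
$$\delta(R)\lesssim p\log^{7/2}(e\rho)\lesssim p\,\rho^{1-2/d}\le|R|^{1-2/d}.$$
On $[1,\infty)$, $\psi_d$ is comparable to a function that is concave on $[0,\infty)$, namely $\log^{7/2}(e^3+x)$ or $x^{1-2/d}$. Lemma 3.1 and Jensen's inequality now give $n\,\mathrm{Risk}(\theta)\lesssim k\,\psi_d(n/k)$ for all $\theta\in\mathcal C_k$.

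The lower bound is a low-noise limit, as in [15]. Let $q=\lfloor k^{1/d}\rfloor$, and cut $[m]$ into $q$ intervals whose lengths differ by at most one. This cuts $P$ into $q^d\le k$ boxes $R_j$. Let $\theta_0$ equal $j$ on the $j$-th box in lexicographic order. Then $t\theta_0\in\mathcal C_k$ for all $t>0$.

Fix $z$. Projecting $t\theta_0+z$ separately on each $R_j$ gives $t\theta_0+(\Pi_{R_j}z)_j$. For large $t$ this vector is isotonic on all of $P$, so it equals $\hat\theta$. By Fatou's lemma and Theorem 1.1,
$$\liminf_{t\to\infty}n\,\mathrm{Risk}(t\theta_0)\ge\sum_j\delta(R_j)\asymp k\,\psi_d(n/k).\qquad\square$$

For Theorem 1.3 we need one more upper bound, which is proved in Appendix B. Let $\Lambda=\log^{3/2}(em)$ if $d=2$, and $\Lambda=1$ if $d\ge3$.

**Lemma 3.2.** *If $\theta\in\Theta_{d-1}$ and $1\le\lambda\le\sqrt m$, then $\Phi_\lambda(\theta)\lesssim\lambda^{-1/3}\Lambda^{2/3}m^{d-4/3}$.*

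**Proof of Theorem 1.3.** *Upper bounds.* A signal in $\Theta_r$ is constant on each of $m^r$ copies of $[m]^{d-r}$. By Lemma 3.1 and Theorem 1.1,
$$\Phi_\lambda(\theta)\lesssim\lambda^{-1}m^{d-2}\quad(r\le d-3),\qquad \Phi_\lambda(\theta)\lesssim\lambda^{-1}m^{d-2}\log^{7/2}(em)\quad(r=d-2). \tag{3}$$
Taking $\lambda=1$ here and in Lemma 3.2 gives all four upper bounds.

*Lower bounds.* The signal $\theta=0$ handles $r\le d-3$, and also $r=0$, $d=2$. It handles every bounded range of $m$ as well, since $\delta\ge1$. So assume that $m$ is large, $r\ge1$ and $r\in\{d-2,d-1\}$.

Given an integer $h\le m/2$, cut $[m]$ into $q=\lfloor m/h\rfloor$ consecutive intervals $I_1,\dots,I_q$ with lengths in $[h,2h)$. For $c\in[q]^r$, let
$$Q_c=I_{c_1}\times\dots\times I_{c_r}\times[m]^{d-r},\qquad \theta=\frac{c_1+\dots+c_r}{rq}\ \text{ on }Q_c .$$
Then $\theta\in\Theta_r$. If $v$ is isotonic on each $Q_c$ and $0\le v\le h/(dm)$, then $\theta+v$ is isotonic on $P$. We construct such a $v$ in each case.

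*Case $r=d-2$.* Take $h=\lceil\sqrt m\rceil$. In each $Q_c$, apply the second part of Lemma 2.2 to the indices with
$$a_1=\dots=a_r=\lfloor\log_2h\rfloor-1,\qquad m^{3/4}\le2^{a_{d-1}},2^{a_d}\le m/2 .$$
There are $\asymp\log^2m$ such indices. By Theorem 2.1, each has
$$\kappa(B_a)\asymp h^r\log^{3/2}m,\qquad \frac{w(B_a)}{|B_a|}=\sqrt{\frac{\kappa(B_a)}{|B_a|}}\lesssim m^{-3/4}\log^{3/4}m .$$
Thus $0\le v\lesssim m^{-3/4}\log^{11/4}m$, which is below $h/(dm)$ for large $m$. Summing over the $q^r$ boxes gives $\Phi_1(\theta)\gtrsim m^{d-2}\log^{7/2}m$.

*Case $r=d-1$.* Take $h=\lceil K(\Lambda m)^{1/3}\rceil$ for a large constant $K$. Theorem 2.1 gives $\kappa(Q_c)\asymp\Lambda h^{d-2}$. Hence
$$\gamma_c:=\frac{w(Q_c)}{|Q_c|}\asymp\sqrt{\frac{\Lambda}{hm}},$$
which is at most $h/(dm)$ when $K$ is large enough. On $Q_c$, let $v$ be $\gamma_c$ times the indicator of the best upper set. The box $Q_c$ then contributes at least $2\gamma_cw(Q_c)-\gamma_c^2|Q_c|=\kappa(Q_c)$ in expectation. Therefore
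$$\Phi_1(\theta)\gtrsim(m/h)^{d-1}\Lambda h^{d-2}\asymp\Lambda^{2/3}m^{d-4/3}.$$

In both cases, (3) or Lemma 3.2 shows that $\Phi_\lambda(\theta)\le\Phi_1(\theta)/2$ for a large enough constant $\lambda$. Lemma 3.1 then gives $n\,\mathrm{Risk}(\theta)\gtrsim\Phi_1(\theta)$, as required. $\square$

## A Dyadic Boxes and Gaussian Widths

### A.1 The Dyadic Decomposition

**Proof of Lemma 2.2.** *Part 1.* An isotonic $v$ is the sum of the isotonic vectors $\max(v,0)$ and $\min(v,0)$, neither of which is longer than $v$. Reflecting the box and changing signs exchanges the two types. By (1), it therefore suffices to bound $\mathbb E(\max_f\langle z,f\rangle)^2$, where $f$ ranges over nonnegative isotonic vectors with $\|f\|\le1$.

For each $a$ with $B_a\cap B\ne\emptyset$, let $f_a$ be the value of $f$ at the offset $(2^{a_1},\dots,2^{a_d})$. Then $f\le f_a$ on $B_a\cap B$. Also, $f\ge f_a$ on the integer offsets in $\prod_i(2^{a_i-1},2^{a_i}]$. The latter sets are disjoint subsets of $B$, and each has at least $2^{-d}|B_a|$ points. Hence $\sum_af_a^2|B_a|\le2^d$.

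By (W1) and Cauchy–Schwarz,
$$\langle z,f\rangle\le\sum_af_a\,Z(B_a\cap B)\le\Big(2^d\sum_a\frac{Z(B_a\cap B)^2}{|B_a|}\Big)^{1/2}.$$
The right side does not depend on $f$. By (W2) and (W3), $\mathbb EZ(B_a\cap B)^2\lesssim w(B_a)^2$, and the claim follows.

*Part 2.* Let $U_a$ be the upward closure in $B$ of the best upper set of $B_a$. Write $\kappa_a=\kappa(B_a)$, and set
$$v=\eta\sum_{a\in\mathcal A}\sqrt{\frac{\kappa_a}{|B_a|}}\;\mathbf 1_{U_a},\qquad\eta=12^{-d}.$$
This vector is isotonic and satisfies the stated pointwise bounds. As in (W2), $\mathbb Ez(U_a)=w(B_a)$, so $\mathbb E\langle z,v\rangle=\eta\sum_a\kappa_a$.

The offsets in $U_a$ lie in $\prod_i[1,2^{a_i+1})$. Therefore
$$|U_a\cap U_b|\le2^d\prod_i2^{\min(a_i,b_i)}=2^d\sqrt{|B_a||B_b|}\;2^{-\|a-b\|_1/2}.$$
Using $\sqrt{\kappa_a\kappa_b}\le(\kappa_a+\kappa_b)/2$ and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, we get
$$\|v\|^2\le\eta^22^d\sum_{a,b}\sqrt{\kappa_a\kappa_b}\,2^{-\|a-b\|_1/2}\le\eta^212^d\sum_a\kappa_a=\eta\sum_a\kappa_a .$$
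Thus $\mathbb E[2\langle z,v\rangle-\|v\|^2]\ge\eta\sum_a\kappa_a$. $\square$

### A.2 Coarsening a Box

Cut a box, discrete or continuous, into $q^d$ congruent *cells* by dividing each side into $q$ equal intervals. Index the cells by $[q]^d$. Given an upper set $U$, call a cell *full* if it lies inside $U$, and *split* if it meets both $U$ and its complement.

**Claim A.1.** *The full cells form an upper set of $[q]^d$. At most $dq^{d-1}$ cells are split. As $U$ varies, there are at most $16^{q^{d-1}}$ possibilities for the set of split cells.*

**Proof.** If $c\le c'$, then cell $c'$ is the translate of cell $c$ by a nonnegative vector. So the full cells form an upper set, and so do the cells that meet $U$.

If cell $c$ meets $U$, then cell $c+(1,\dots,1)$ is full. Hence each diagonal in the direction $(1,\dots,1)$ contains at most one split cell. There are at most $dq^{d-1}$ diagonals.

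Finally, $[q]^2$ has $\binom{2q}q\le4^q$ upper sets. Slicing into planes shows that $[q]^d$ has at most $4^{q^{d-1}}$. The set of split cells is a difference of two upper sets. $\square$

**Lemma A.2.** *Suppose that $q$ divides every side of the discrete box $B$, and let $B'$ be one cell. Then*
$$\sqrt{|B'|}\;w([q]^d)\le w(B)\le\sqrt{|B'|}\;w([q]^d)+C_d\,q^{d-1}w(B').$$
*Moreover, $w(B)\ge q^{d-1}w(B')/d$.*

**Proof.** The sums of $z$ over the cells are independent Gaussians of variance $|B'|$. Restricting to unions of cells gives the first inequality.

For the second, the full cells contribute at most $\sqrt{|B'|}\,w([q]^d)$ in expectation. The split cells contribute at most $\max_{\mathcal S}\sum_{c\in\mathcal S}Z(c)$, where $\mathcal S$ ranges over the possible sets of split cells. The variables $Z(c)$ are independent. By (W3), Claim A.1 and the sub-Gaussian maximal inequality, this maximum has expectation at most
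$$dq^{d-1}w(B')+\sqrt{2\,dq^{d-1}|B'|\cdot q^{d-1}\log16}\ \lesssim\ q^{d-1}w(B').$$

For the last statement, some level set of $c_1+\dots+c_d$ contains at least $q^{d-1}/d$ cells. These cells are mutually incomparable, so (W2) applies. $\square$

### A.3 Comparing Lattices and Random Points

Let $X_1,\dots,X_N$ be independent uniform points of $[0,1]^d$, and let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs. Define
$$D(N)=\mathbb E\max_{U}\sum_{i:\,X_i\in U}\varepsilon_i ,$$
where $U$ ranges over the upper sets of the cube. By Hall's theorem, the maximum is the number of positive points left over in a largest matching of positive points to negative points that dominate them. We use the following result. The lower bound is from [8], and the upper bound is from [9, 10].

**Theorem A.3 (Up-right matching).** *For $d=2$ and $N\ge1$, $D(N)\asymp\sqrt N\log^{3/4}(eN)$.*

Let $\widetilde D(\mu)=\mathbb ED(M)$, where $M$ is Poisson with mean $\mu$. The function $D$ is subadditive, and it is nondecreasing by the argument in (W2). Hence $\widetilde D$ is nondecreasing, and for integers $N\ge1$,
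$$D(N)/2\le\widetilde D(N)\le2D(N). \tag{4}$$
Here we used $\Pr[M\ge N]\ge1/2$ for $\mu=N$, and $D(M)\le(1+M/N)D(N)$.

**Lemma A.4.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all $q\ge1$,*
$$c\,w([q]^d)\le\widetilde D(q^d)\le C_\eta\,w([q]^d)+2\widetilde D(\eta q^d)+Cq^{d-1}.$$
*The constants $c,C>0$ depend only on $d$.*

**Proof.** For a symmetric random variable $\xi$, let $G(\xi)=\mathbb E\max_U\sum_{x\in U}\xi_x$. Here the $\xi_x$ are independent copies of $\xi$, and $U$ ranges over the upper sets of $[q]^d$. For a standard Gaussian $g$ we have $G(g)=w([q]^d)$.

We use the following comparison principle [16, Lemma 4.6]. For symmetric $\xi,\xi'$ and $K\ge1$,
$$\Pr[|\xi|>t]\le K\Pr[|\xi'|>t]\ \text{ for all }t\ge0\quad\Longrightarrow\quad G(\xi)\le K\,G(\xi'). \tag{5}$$
To recall the proof, multiply $\xi$ by an independent Bernoulli variable $\beta$ of mean $1/K$. Jensen's inequality gives $G(\xi)\le K\,G(\beta\xi)$, and we can couple the variables so that $|\beta\xi|\le|\xi'|$. The function $\mathbb E\max_U\sum_{x\in U}\varepsilon_xt_x$ is even and convex in each $t_x$, hence nondecreasing in $|t_x|$. So $G(\beta\xi)\le G(\xi')$.

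For $\eta\in(0,1]$, let $S_\eta$ be the sum of a Poisson($\eta$) number of independent signs. Place signed Poisson points of intensity $\eta q^d$ in the cube, and cut the cube into $q^d$ cells. The cell sums are independent copies of $S_\eta$. This gives
$$G(S_\eta)\le\widetilde D(\eta q^d),\qquad \widetilde D(q^d)\le G(S_1)+Cq^{d-1}. \tag{6}$$
For the second inequality, bound the contribution of a set $\mathcal S$ of split cells by its number of points $N(\mathcal S)$. By Claim A.1,
$$\mathbb E\max_{\mathcal S}N(\mathcal S)\le\log\sum_{\mathcal S}\mathbb Ee^{N(\mathcal S)}\le q^{d-1}\big(\log16+d(e-1)\big).$$

For integers $j\ge1$, we have $e^{-\eta}(\eta/2)^j/j!\le\Pr[|S_\eta|\ge j]\le1/j!$. So for each fixed $\eta$,
$$\log\Pr[|S_\eta|>t]=-(1+o(1))\,t\log t\qquad(t\to\infty). \tag{7}$$
In particular, (5) applies with $\xi=g$ and $\xi'=S_1$. Together with (6), this proves the first inequality of the lemma.

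By (7), there is $J=J(\eta)$ such that $\Pr[|S_1|>t]\le\Pr[2|S_\eta|>t]$ for all $t\ge J$. Let $\xi=S_1\mathbf 1[|S_1|>J]$. Then $\Pr[|\xi|>t]\le\Pr[2|S_\eta|>t]$ for all $t\ge0$, so $G(\xi)\le2G(S_\eta)$. The remainder $S_1-\xi$ is symmetric and bounded by $J$, so (5) gives $G(S_1-\xi)\le C_\eta G(g)$. Therefore $G(S_1)\le C_\eta G(g)+2G(S_\eta)$, and (6) completes the proof. $\square$

**Corollary A.5.** *We have $w([q]^2)\asymp q\log^{3/4}(eq)$.*

**Proof.** By Theorem A.3 and (4), $\widetilde D(\mu)\asymp\sqrt\mu\log^{3/4}(e\mu)$ for $\mu\ge1$. The upper bound now follows from Lemma A.4.

For the lower bound, choose the constant $\eta$ so small that $2\widetilde D(\eta q^2)\le\widetilde D(q^2)/3$ whenever $\eta q^2\ge1$. For large $q$ we also have $Cq\le\widetilde D(q^2)/3$. Lemma A.4 then gives $w([q]^2)\ge\widetilde D(q^2)/(3C_\eta)$. Bounded values of $q$ are covered by (W3). $\square$

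### A.4 The Gaussian Width of a Box

**Proof of Theorem 2.1.** Rounding the sides up or down to powers of two changes both $|B|$ and the claimed formula by constant factors. By (W2), we may assume that all sides are powers of two. We use induction on $d$.

For $d=2$, apply Lemma A.2 with $q=\ell_1$. Each cell $B'$ is a chain, so $w(B')\le2\sqrt{|B'|}$ by Doob's inequality. Corollary A.5 gives $w(B)\asymp\sqrt{|B'|}\,\ell_1\log^{3/4}(e\ell_1)$. Hence $\kappa(B)\asymp\log^{3/2}(e\ell_1)$.

Now let $d\ge3$. Applying Lemma A.2 to $[2q]^d$ gives
$$w([2q]^d)\le2^{d/2}\,w([q]^d)+O(q^{d-1}).$$
Since $2^{d/2}<2^{d-1}$, it follows that $w([q]^d)\lesssim q^{d-1}$ when $q$ is a power of two.

Apply Lemma A.2 to $B$ with $q=\ell_1$. With the bound just proved and (W3), it yields $w(B)\asymp\ell_1^{d-1}w(B')$. Equivalently,
$$\kappa(B)\asymp\ell_1^{d-2}\,\kappa(B').$$
The cell $B'$ is a $(d-1)$-dimensional box with sides $\ell_2/\ell_1,\dots,\ell_d/\ell_1$. By the induction hypothesis,
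$$\kappa(B')\asymp\Big(\prod_{i=2}^{d-2}\frac{\ell_i}{\ell_1}\Big)\log^{3/2}(e\,\ell_{d-1}/\ell_{d-2}).$$
Multiplying by $\ell_1^{d-2}$ proves the theorem. $\square$

## B Signals with One Irrelevant Variable

We need partitions of $[m]$ in which every interval has room for a copy of itself on each side. For an integer interval $I$, let $I^\pm=I\pm(|I|-1)$ and $I^*=I^-\cup I\cup I^+$. Every point of $I^+$ is at least $\max I$, and every point of $I^-$ is at most $\min I$.

**Lemma B.1.** *For each integer $h\ge1$, there is a partition $\mathcal P_h$ of $[m]$ into consecutive intervals $I_1,\dots,I_K$ with the following properties.*

1. *$|I_c|\le h$ and $I_c^*\subseteq[m]$ for all $c$.*
2. *$I_c^*$ lies entirely to the left of $I_{c'}^*$ whenever $c'\ge c+24$.*
3. *$K\lesssim m/h+\log(em)$. If $h=m$, then also $\sum_c|I_c|^{1/3}\lesssim m^{1/3}$.*

**Proof.** Let $\rho(x)=\min(h,x,m+1-x)$, which is $1$-Lipschitz. Build the intervals from left to right, giving the interval that starts at $s$ the length $\lceil\rho(s)/4\rceil$. Every $x\in I^*$ then has $|x-s|<\rho(s)/2$. This proves the first property, and shows that
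$$\rho(s)/2<\rho(x)<3\rho(s)/2\qquad\text{for }x\in I^*.$$

Suppose that $I_c^*$ and $I_{c'}^*$ share a point $x$, where $c<c'$. The starting points of $I_c$ and $I_{c'}$ are then less than $2\rho(x)$ apart. Moreover, $\rho>\rho(x)/3$ on the interval $I_c^*\cup I_{c'}^*$. So each of $I_c,\dots,I_{c'-1}$ has length more than $\rho(x)/12$, and $c'-c<24$. This proves the second property.

Finally, $|I|\ge\rho(x)/6$ for all $x\in I$. Hence $K\le6\sum_x\rho(x)^{-1}$ and $\sum_c|I_c|^{1/3}\lesssim\sum_x\rho(x)^{-2/3}$. These bounds give the third property. $\square$

**Proof of Lemma 3.2.** Partition the last coordinate by $\mathcal P_m$. For each $J\in\mathcal P_m$, partition each of the other coordinates by $\mathcal P_{h_J}$, where
$$h_J=\bigg\lceil\Big(\frac{\Lambda m^2}{\lambda^2|J|}\Big)^{1/3}\bigg\rceil .$$
The quantity inside the ceiling is at least $1$, because $\lambda^2\le m$. Since $h_J\lesssim(\Lambda m^2)^{1/3}$, we have $m/h_J\gtrsim\log(em)$. So $\mathcal P_{h_J}$ has $K_J\lesssim m/h_J$ intervals.

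This cuts the lattice into boxes $R=I_{c_1}\times\dots\times I_{c_{d-1}}\times J$. Define $R^+$, $R^-$ and $R^*$ factor by factor. By Lemma B.1, each point lies in at most $24^d$ of the boxes $R^*$. Let $\alpha_R$ be the minimum of $\theta$ on $R^*$, and let $\alpha_R+\omega_R$ be its maximum there.

*Reduction to single boxes.* Fix $u\in\mathcal I_P$. Let $v=u-\theta$ and $s_R=\big(\sum_{x\in R^*}v(x)^2/|R|\big)^{1/2}$. On $R$, the vector $u$ lies between its average over $R^-$ and its average over $R^+$. Both of these boxes have $|R|$ points, so Cauchy–Schwarz gives
$$\alpha_R-s_R\le u\le\alpha_R+\omega_R+s_R\qquad\text{on }R.$$
Apply (W1) to $u-\alpha_R+s_R$. Writing $\langle\cdot,\cdot\rangle_R$ for the inner product restricted to $R$, we obtain
$$\langle z,v\rangle_R\le\omega_RZ(R)+s_RY_R-\langle z,\theta-\alpha_R\rangle_R,\qquad Y_R=2Z(R)+|z(R)|.$$
The last term does not depend on $u$ and has mean zero. Since $\sum_R|R|s_R^2\le24^d\|v\|^2$, we also have
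$$2\sum_Rs_RY_R-\lambda\|v\|^2\le\frac{24^d}\lambda\sum_R\frac{Y_R^2}{|R|}.$$
By (W3), $\mathbb EY_R^2\lesssim w(R)^2$. Maximizing over $u$ and taking expectations gives
$$\Phi_\lambda(\theta)\lesssim\sum_R\omega_R\,w(R)+\frac1\lambda\sum_R\kappa(R). \tag{8}$$

*Summing over boxes.* Fix $J$ and write $h=h_J$. Each box $R$ over $J$ has $d-1$ sides of length at most $h$. Theorem 2.1, with the bound $\log^{3/2}(et)\lesssim t$ for $t\ge1$ when $d\ge3$, gives
$$\kappa(R)\lesssim\Lambda h^{d-2},\qquad w(R)\lesssim\sqrt{\Lambda h^{2d-3}|J|}.$$

Consider the boxes over $J$ whose indices lie on one diagonal $c+j(1,\dots,1)$, with $j$ in a fixed residue class modulo $24$. By Lemma B.1, their enlargements $R^*$ are increasing in each of the first $d-1$ coordinates. The signal is isotonic, takes values in $[0,1]$ and ignores the last coordinate. So the numbers $\omega_R$ for these boxes sum to at most $1$. There are at most $(d-1)K_J^{d-2}$ diagonals, so the sum of $\omega_R$ over all boxes over $J$ is $O((m/h)^{d-2})$.

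There are $O((m/h)^{d-1})$ boxes over $J$. Their total contribution to (8) is therefore at most a constant times
$$m^{d-2}\Big(\sqrt{\Lambda h|J|}+\frac{\Lambda m}{\lambda h}\Big)\asymp m^{d-2}\,\Lambda^{2/3}\Big(\frac{m|J|}\lambda\Big)^{1/3}.$$
Summing over $J$ and using $\sum_J|J|^{1/3}\lesssim m^{1/3}$ completes the proof. $\square$

## C Random Point Sets

Let $\varphi(N)=\log^{3/2}(eN)$ if $d=2$, and $\varphi(N)=N^{1-2/d}$ if $d\ge3$. In this appendix, expectations are over both the points and the noise.

**Lemma C.1.** *For $N\ge1$, we have $\mathbb EZ(P_N)\asymp\sqrt{N\varphi(N)}$ and $\mathbb EZ(P_N)^2\lesssim N\varphi(N)$.*

**Proof.** We first show that $D(N)\asymp\sqrt{N\varphi(N)}$. For $d=2$ this is Theorem A.3. For $d\ge3$, Theorem 2.1 gives $w([q]^d)\asymp q^{d-1}$. Lemma A.4 with $\eta=2^{-d}$ then gives
$$q^{d-1}\lesssim\widetilde D(q^d)\le O(q^{d-1})+2\widetilde D((q/2)^d).$$
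Since $2<2^{d-1}$, we get $\widetilde D(q^d)\asymp q^{d-1}$ when $q$ is a power of two. Monotonicity and (4) give $D(N)\asymp N^{1-1/d}$.

Write $z_i=\varepsilon_i|z_i|$. Jensen's inequality gives $\mathbb EZ(P_N)\ge\sqrt{2/\pi}\,D(N)$. Conversely, let $N_t$ be the number of $i$ with $|z_i|>t$. Writing $|z_i|=\int_0^\infty\mathbf 1[|z_i|>t]\,dt$, we get
$$\mathbb EZ(P_N)\le\int_0^\infty\mathbb ED(N_t)\,dt\lesssim\sqrt{N\varphi(N)}\int_0^\infty\sqrt{\Pr[|z_1|>t]}\,dt\lesssim\sqrt{N\varphi(N)}.$$

Resampling one pair $(X_i,z_i)$ changes $Z(P_N)$ by at most $|z_i|+|z_i'|$. The Efron–Stein inequality gives $\operatorname{Var}Z(P_N)\lesssim N$, which proves the second claim. $\square$

**Proof of Theorem 1.4.** We may assume that $n$ is large. Use the offsets $t_i=1-x_i$. For $a\in\mathbb Z_{\ge0}^d$, let $B_a$ now be the set of sample points with offsets in $\prod_i(2^{-a_i-1},2^{-a_i}]$. Its size is binomial with mean $\mu_a=n2^{-\|a\|_1-d}$. Given $|B_a|=N$, its order is distributed as that of $P_N$.

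Suppose that $\mu_a\ge1$. Then $\mathbb E|B_a|^2\le2\mu_a^2$, so $\Pr[|B_a|\ge\mu_a/2]\ge1/8$ by the Paley–Zygmund inequality. Also $\varphi(N)\lesssim\varphi(\mu_a)(1+N/\mu_a)$. Lemma C.1 therefore gives
$$\mathbb EZ(B_a)\gtrsim\sqrt{\mu_a\varphi(\mu_a)},\qquad\mathbb EZ(B_a)^2\lesssim\mu_a\varphi(\mu_a). \tag{9}$$
There are $\asymp(s+1)^{d-1}$ indices with $\|a\|_1=s$. Hence
$$\Sigma:=\sum_{a:\,\mu_a\ge1}\varphi(\mu_a)\asymp\sum_{0\le s\le\log_2n-d}(s+1)^{d-1}\varphi(n2^{-s-d})\asymp\psi_d(n).$$

*Lower bound.* Let $U_a$ be the upward closure in $P_n$ of the best upper set of $B_a$, and let
$$v=\eta\sum_{a:\,\mu_a\ge1}\sqrt{\varphi(\mu_a)/\mu_a}\;\mathbf 1_{U_a}.$$
By (9) and the argument in (W2), $\mathbb E\langle z,v\rangle\gtrsim\eta\Sigma$. Moreover,
$$\mathbb E|U_a\cap U_b|\le n\prod_i2^{-\max(a_i,b_i)}=2^d\sqrt{\mu_a\mu_b}\;2^{-\|a-b\|_1/2}.$$
As in Section A.1, this gives $\mathbb E\|v\|^2\le\eta^212^d\,\Sigma$. Taking $\eta$ to be a small constant and applying (1) shows that $\mathbb E\delta(P_n)\gtrsim\Sigma$.

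*Upper bound.* Let $\mathcal A=\{a:\mu_a\ge C\log n\}$ for a large constant $C$, and write $a'=a+(1,\dots,1)$. By Chernoff's bound, with probability at least $1-1/n$ we have $|B_{a'}|\ge2^{-d-1}\mu_a$ for all $a\in\mathcal A$. Since $\delta(P_n)\le n$, the complementary event contributes at most $1$ to $\mathbb E\delta(P_n)$.

As before, it suffices to consider nonnegative isotonic $f$ with $\|f\|\le1$. Let $f_a$ be the maximum of $f$ on $B_a$, or $0$ if $B_a$ is empty. Every point of $B_{a'}$ dominates every point of $B_a$. So on the likely event, $\sum_{a\in\mathcal A}f_a^2\mu_a\le2^{d+1}$.

Let $T$ be the set of sample points outside $\bigcup_{a\in\mathcal A}B_a$. By (W1) and Cauchy–Schwarz,
$$\Big(\max_f\langle z,f\rangle\Big)^2\lesssim\sum_{a\in\mathcal A}\frac{Z(B_a)^2}{\mu_a}+\sum_{x\in T}z(x)^2 .$$
By (9), the first sum has expectation $O(\Sigma)$. The second has expectation $\sum_{a\notin\mathcal A}\mu_a\lesssim\log^dn\lesssim\psi_d(n)$. This proves that $\mathbb E\delta(P_n)\asymp\psi_d(n)$.

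*Piecewise constant signals.* Condition on the numbers $N_1,\dots,N_k$ of sample points in the $k$ boxes. The order inside the $j$-th box is then distributed as that of $P_{N_j}$. The proof of Lemma 3.1 applies to any partial order, so the upper bound follows by concavity, as in Theorem 1.2.

For the lower bound, use the lexicographic signal $t\theta_0$ on $q^d$ equal subcubes, where $q=\lfloor k^{1/d}\rfloor$. Fatou's lemma gives
$$\liminf_{t\to\infty}n\,\mathbb E\,\mathrm{Risk}(t\theta_0)\ge\sum_j\mathbb E\,\delta(P_{N_j}).$$
Each $N_j$ has mean $n/q^d\ge1$, and is at least half its mean with probability at least $1/8$. So the sum is $\gtrsim k\,\psi_d(n/k)$. $\square$
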